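# FASTER RANDOMIZED ALGORITHMS FOR THE INVERSE SPANNING-TREE PROBLEM ON NONSPARSE GRAPHS

Claude

*Autonomous unpublished manuscript*

In the inverse spanning-tree problem one pays to change edge weights until a prescribed tree becomes a minimum spanning tree. For convex penalties, $n$ nodes, $m$ edges, and integer weights in $[0,C]$, Hochbaum (2003) gave the run time $O(nm\log^2 n+n\log C)$. For polynomially bounded integer data, the maximum flow algorithm of Wice (2026) lowers this to $m\log^{O(1)}n$, with an unspecified exponent. For every fixed $\epsilon>0$, we obtain expected time $O(m\log^2 n+n^{1+\epsilon}\log C)$ for convex penalties with polynomially bounded integer slopes. For weighted absolute deviations with such slopes, the time is $O(m\log n+n^{1+\epsilon})$. The same method finds a minimum $s,t$-cut in a directed graph with polynomially bounded integer capacities in expected time $O(m\log n+n^{1+\epsilon})$. These algorithms are correct with high probability. The sum of absolute deviations is minimized without error in expected time $O(m+n\log^{O(1)}n)$. Arithmetic operations have unit cost throughout.

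## 1. INTRODUCTION

An inverse optimization problem starts from a feasible solution and asks for the cheapest change of data that makes it optimal. Here the solution is a spanning tree $T$ of a simple graph with $n$ nodes and a set $E$ of $m$ edges. Edge $e$ has an integer weight $c_e\in[0,C]$, where $C\ge2$. Changing it to $x_e$ costs $f_e(x_e-c_e)$, where $f_e$ is convex and is minimized at 0.

**Definition 1.** For $j\in E\setminus T$, let $P_j$ be the set of tree edges on the path joining the ends of $j$.

The tree is minimum exactly when no such $j$ is lighter than an edge of $P_j$. The problem is therefore

$$\text{(IST)}\qquad \min \sum_{e\in E}f_e(x_e-c_e)$$
$$\text{subject to } x_j\ge x_i\ \ (j\in E\setminus T,\ i\in P_j),\qquad x\in\{0,\dots,C\}^E.$$

The penalties have *bounded integer slopes* if $f_e(t+1)-f_e(t)$ is an integer of magnitude $n^{O(1)}$ for every integer $t\in[-C,C)$. Quadratic penalties with integer coefficients qualify when the coefficients and $C$ are polynomially bounded.

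### 1.1. Prior Research

Sokkalingam et al. (1999) solved the weighted absolute deviation case in $O(n^2m\log(nC))$ time. Ahuja and Orlin (2000) solved the unweighted case in $O(n^2\log n)$ time. Hochbaum (2003) treated all convex penalties by combining a compact representation of the paths $P_j$ with the closure algorithm of Hochbaum and Queyranne (2003).

Her reduction to minimum cuts also benefits from later flow algorithms. For polynomially bounded integer capacities, these run in time $(m+n^{1.5})\log^{O(1)}n$ (van den Brand et al. 2021), $m^{1+o(1)}$ (Chen et al. 2022, van den Brand et al. 2024, Li and Wice 2026), and most recently $m\log^{O(1)}n$ (Wice 2026). The last algorithm makes $O(\log^2n)$ refinement calls, each with a further polylogarithmic cost per arc. We take its substitution into the reduction as the bound to beat.

### 1.2. Main Contributions

Fix $0<\epsilon\le1$. All run times below are expected. The first three algorithms are correct with high probability, and the fourth is always correct.

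1. Convex IST with bounded integer slopes is solved in $O(m\log^2n+n^{1+\epsilon}\log C)$ time (Theorem 6.1). For $m\ge n^{1+\Omega(1)}$ and $C\le n^{O(1)}$, this is $O(m\log^2n)$.
2. Weighted absolute deviation with bounded integer slopes is solved in $O(m\log n+n^{1+\epsilon})$ time (Theorem 6.2).
3. A directed minimum $s,t$-cut with polynomially bounded integer capacities is found in $O(m\log n+n^{1+\epsilon})$ time (Corollary 5.6). We know of no earlier $O(m\log n)$ bound for general graphs with $m\ge n^{1+\Omega(1)}$.
4. Unweighted absolute deviation is solved in $O(m+n\log^{O(1)}n)$ time (Theorem 6.4). This is linear once $m/n$ exceeds a fixed power of $\log n$.

**Table 1.** Complexity of IST. The last two columns assume polynomially bounded integer data.

| Penalty | Hochbaum (2003) | With Wice (2026) | Here |
|---|---|---|---|
| Convex | $O(nm\log^2n+n\log C)$ | $m\log^{O(1)}n$ | $O(m\log^2n+n^{1+\epsilon})$ |
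| Weighted absolute | $O(nm\log^2n)$ | $m\log^{O(1)}n$ | $O(m\log n+n^{1+\epsilon})$ |
| Absolute | $O(n^2\log n)$ or $O(n^{1.5}\log n\log C)$ | $m\log^{O(1)}n$ | $O(m+n\log^{O(1)}n)$ |

The main new ingredient is a scaling phase that gains a constant factor in accuracy with constant amortized work per edge. Only a polynomially small fraction of the edges enters an expensive data structure. The others are watched in groups.

Several ideas are borrowed. The smoothing of absolute values and the descent by cuts follow Li (2026) and Li and Wice (2026). From Wice (2026) we take two ideas: measuring the distance to a target in weights fixed for a whole phase, and arranging that the renewal of a stored tangent lowers an augmented objective. Our grouping modifies the clustering of Baswana and Sen (2007). Controlling violated constraints through a random sample goes back to Clarkson (1995).

Section 2 collects the tools, and §3 reformulates IST. Section 4 constructs the groups, §5 gives the scaling algorithm, and §6 applies it. Section 7 discusses the limits of the results.

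## 2. PRELIMINARIES

An arithmetic operation, a comparison, a penalty evaluation, and a uniform random draw each cost one unit. "With high probability" means with error at most $n^{-c}$ for any prescribed constant $c$. Hidden constants may depend on $c$, on $\epsilon$, and on the exponents in polynomial bounds on the data.

For an edge $e$ oriented from $v$ to $v'$, put $\delta_e(y)=y_{v'}-y_v$. We write $\omega(\partial S)$ for the total weight $\omega$ of the edges with exactly one end in $S$. We use two known results about graphs with $N$ nodes and polynomially many edges.

**Theorem 2.1 (Fung et al. 2019).** *Consider an undirected graph with $m'$ edges and polynomially bounded positive integer weights, and let $0<\zeta<1$. In expected time $O(m')+N\zeta^{-2}\log^{O(1)}N$, one can construct a reweighted subgraph with $O(N\zeta^{-2}\log N)$ edges in expectation. With probability $1-O(1/N)$, it preserves every cut within a factor $1\pm\zeta$.*

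Integrating over the level sets of $y$ shows that such a *sparsifier* also preserves the weighted sum of the $|\delta_e(y)|$, for all $y$ at once.

**Theorem 2.2 (van den Brand et al. 2024, as stated in Li and Wice 2026, Theorem 13).** *There is a deterministic data structure for an undirected graph with weights $\bar\omega$ between $N^{-O(1)}$ and $N^{O(1)}$, node potentials $u$, and a polynomially bounded node vector $g$ of sum zero. It supports edge insertions and deletions, transfers between two entries of $g$, and potential queries. For some $\alpha=N^{o(1)}$, $\alpha\ge1$, it maintains numbers $\sigma\le0<\tau$ and an implicit set $S$ with*

$$g(S)=\sigma,\qquad \bar\omega(\partial S)\le\tau,\qquad \frac\sigma\tau\le\frac1\alpha\min_{S'}\frac{g(S')}{\bar\omega(\partial S')}.$$

*A toggle adds a chosen amount in $(0,1/\tau]$ to the potentials in $S$. For a fixed parameter $\Delta$, it then reports a set containing every edge whose value $\bar\omega_e\delta_e(u)$ has changed by at least $\Delta$ since its insertion or last report. Each operation takes amortized time $N^{o(1)}$, and $t$ toggles report at most $tN^{o(1)}/\Delta$ edges in total.*

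Our subroutine solves the following *total variation problem* on $N$ nodes and two edge sets $A$ and $A_0$:

$$\text{(TV)}\qquad \min_y\ F(y)=\sum_v\beta_vy_v+\sum_{e\in A}w_e|\delta_e(y)|+\sum_{e\in A_0}w_e|\delta_e(y)-o_e|.$$

All data are integers, $w_e\ge1$, $\sum_v\beta_v=0$, and $|A_0|=O(N)$. Loops and zero terms are discarded. Since $F$ is invariant under translation, we may normalize $y_0=0$ at a chosen node 0.

**Lemma 2.3.** *(a) If $\vartheta$ is uniform in $[0,1)$, then $\mathbb E\,F(\lfloor y+\vartheta\mathbf 1\rfloor)=F(y)$.*

*(b) Suppose we impose $0\le y_v-y_0\le q$ for all $v$, together with $O(N)$ further integer bounds on differences. If this system is feasible and all data are polynomially bounded, its integer minimizers are those of an unconstrained TV problem with polynomially bounded data.*

**Proof.** (a) Each rounded difference has the original difference as its mean and takes only the two adjacent integer values. Each term of $F$ is affine between those values.

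(b) Let the integer $L\ge1$ be a Lipschitz constant of $F$ in the maximum norm. Add $2L(q+1)$ times the total violation, using $2\max(s,0)=s+|s|$. A normalized integer vector with total violation $v\ge1$ is within $(q+1)v$ of every normalized feasible vector. Its penalty therefore exceeds any saving in $F$. By (a), the integer and real minima agree. □

## 3. THE REFORMULATION AND ITS THRESHOLD PROBLEMS

We cover each $P_j$ by two subpaths, as in Chazelle (1987) and Alon and Schieber (1987). Decompose $T$ recursively at centroids. In each component, the path from any other node to the centroid is a *piece*. The *parts* of a piece are its first edge and the remaining piece, if there is one.

There are $O(n\log n)$ pieces, and each $P_j$ is the union of two pieces $\pi_j,\pi'_j$, possibly equal. Lowest common ancestor queries in the centroid tree (Harel and Tarjan 1984) find all these pairs in $O(m+n\log n)$ time.

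The *auxiliary graph* has a node for each tree edge and each piece, $\nu=O(n\log n)$ nodes in all. Give them values $y\in\{0,\dots,C\}$, with each piece at least as large as its parts. Then

$$x_i=\min(y_i,c_i)\quad(i\in T),\qquad x_j=\max(y_{\pi_j},y_{\pi'_j},c_j)\quad(j\notin T)$$

is feasible for IST. Conversely, given a feasible $x$, put $y_i=x_i$ on $T$ and give each piece the maximum over its edges. The displayed formulas then increase no penalty. It thus suffices to optimize over $y$.

For an integer $0\le\lambda<C$, let $\theta_e(\lambda)=f_e(\lambda+1-c_e)-f_e(\lambda-c_e)$ if $e\in T$ and $\lambda<c_e$, or if $e\notin T$ and $\lambda\ge c_e$. Otherwise let $\theta_e(\lambda)=0$. Each $\theta_e$ is nondecreasing. Up to a constant, the cost of $y$ is $\sum_\lambda\Gamma_\lambda(\{v:y_v>\lambda\})$, where

$$\Gamma_\lambda(S)=\sum_{i\in S\cap T}\theta_i(\lambda)+\sum_{j:\ \{\pi_j,\pi'_j\}\cap S\ne\emptyset}\theta_j(\lambda).$$

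Call $S$ *closed* if it contains a piece whenever it contains one of its parts. Since $\Gamma_\lambda$ is submodular, it has a least minimizer $S_\lambda$ among closed sets. The next lemma is the threshold theorem of Hochbaum and Queyranne (2003) in our setting.

**Lemma 3.1.** *The sets $S_\lambda$ decrease with $\lambda$. Hence $Y_v=|\{\lambda:v\in S_\lambda\}|$ is optimal.*

**Proof.** Let $\lambda<\lambda'$, $S=S_\lambda$, and $S'=S_{\lambda'}$. Monotonicity of the $\theta_e$ and submodularity give

$$\Gamma_{\lambda'}(S')-\Gamma_{\lambda'}(S\cap S')\ge\Gamma_\lambda(S')-\Gamma_\lambda(S\cap S')\ge\Gamma_\lambda(S\cup S')-\Gamma_\lambda(S)\ge0.$$

So $S\cap S'$ minimizes $\Gamma_{\lambda'}$, and $S'\subseteq S$. The vector $Y$ then minimizes every summand of the cost. □

We locate $Y$ in rounds. The range $\{0,\dots,C\}$ is divided into intervals called *blocks*, and each node $v$ is assigned to the block containing $Y_v$. Blocks without nodes are ignored. A tree edge belongs to the block of its node. An edge $j\notin T$ belongs to the higher of the blocks of its pieces. If these blocks differ, we replace the lower piece by the higher one.

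A *round* selects at most $q$ thresholds $l\le\lambda_1<\lambda_2<\dots<h$ in each block $[l,h]$. For each node of the block it determines $d_v=|\{k:Y_v>\lambda_k\}|$, and it splits the block accordingly. Put $\theta_j(\lambda_0)=0$ and $b_{jk}=\theta_j(\lambda_k)-\theta_j(\lambda_{k-1})\ge0$ for $j\notin T$.

**Lemma 3.2.** *For bounded integer slopes and $q\le n$, a round reduces to a TV problem with polynomially bounded data, $O(qn\log n)$ nodes, and at most one edge of $A$ for each nonzero $b_{jk}$.*

**Proof.** The set $S_{\lambda_k}$ contains all nodes of higher blocks and none of lower blocks. Its part inside the block is the unique closed minimizer of $(\nu+1)\Gamma_{\lambda_k}(S)+|S|$, restricted to the nodes and edges of that block. These minimizers are nested. So $d$ uniquely minimizes the sum of these functions over its level sets, subject to its range and the order constraints within blocks.

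In this sum, a node contributes a convex function of $d_v$ with at most $q$ pieces. This is a linear term plus at most $q$ terms of $A_0$. An edge $j$ contributes a constant plus

$$(\nu+1)\sum_k b_{jk}\max(d_{\pi_j},d_{\pi'_j},k-1).$$

Introduce variables $d_{v,k}\in[k-1,q]$ with $d_{v,k}\ge d_v$, and replace each maximum by $\max(d_{\pi_j,k},d_{\pi'_j})$. Double the objective and use $2\max(s,t)=s+t+|s-t|$. Lemma 2.3(b) removes the $O(q\nu)$ constraints. □

## 4. BUNDLING THE EDGES OF A GRAPH

We assign each edge $e$ a node $z(e)$, its *center*. The edges with a common center form a *bundle*. Each node should meet few bundles, and on average an edge should lie close to its center under any fixed potential.

**Lemma 4.1.** *Let $R=\lceil N^{\epsilon/16}\rceil$. In a loopless multigraph with $N$ nodes and $m'\le N^{O(1)}$ edges, centers can be chosen in expected time $O(m'+N)$ so that:*

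*(a) each node meets $O(R^2\log N)$ bundles;*

*(b) for a constant $\gamma=\gamma(\epsilon)\ge1$ and every fixed vector $d$,*

$$\mathbb E\sum_{e=uv}\big(|d_u-d_{z(e)}|+|d_v-d_{z(e)}|\big)\le\gamma\sum_e|\delta_e(d)|.$$

**Proof.** We may assume $N$ is large. Choose a constant $k$ with $R^k\ge N^2$, and give each node the label $h_0(v)=v$. For $t=1,\dots,k$, perform two steps.

*Step 1.* While there are a node $u$ and a label $z$ such that more than a $1/R^2$ fraction of the remaining edges $uv$ at $u$ have $h_{t-1}(v)=z$, give those edges center $z$ and delete them. Let $\deg_t$ denote the degrees afterward.

*Step 2.* Mark each label independently with probability $1/R$. Each nonisolated node $u$ chooses uniformly among its remaining edges $uv$ with $h_{t-1}(v)$ marked, and sets $h_t(u)=h_{t-1}(v)$. The attempt fails if $u$ has fewer than $\deg_t(u)/(2R)$ such edges.

The attempt also fails if an edge remains at the end. A failed attempt is restarted.

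After Step 1, no label accounts for more than $\deg_t(u)/R^2$ edges at $u$. By Chernoff's bound, Step 2 fails at $u$ with probability at most $e^{-R/8}$. If an edge survives all $k$ iterations, some label was marked $k$ times, which has probability at most $NR^{-k}$. So an attempt succeeds with probability at least $1/2$.

An iteration takes linear time. Each node keeps its groups of edges in buckets by size, and sizes only decrease.

Each deletion initiated at $u$ multiplies its degree by less than $1-1/R^2$, so there are $O(R^2\log N)$ of them. A deletion initiated at a neighbor puts $u$ in a bundle centered at some $h_{t-1}(u)$. This proves (a).

For (b), let $D=\sum_e|\delta_e(d)|$ and $Z_t=\sum_u\deg_t(u)|d_u-d_{h_t(u)}|$, with $Z_t=0$ once Step 2 has failed. Condition on the state before Step 2. A given edge at $u$ is chosen, without failure, with probability at most $(1/R)\cdot2R/\deg_t(u)=2/\deg_t(u)$. The triangle inequality and $\deg_t\le\deg_{t-1}$ give

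$$\mathbb EZ_t\le4D+2\,\mathbb EZ_{t-1},\qquad Z_0=0.$$

An edge $uv$ deleted with center $h_{t-1}(v)$ contributes at most $|d_u-d_v|+2|d_v-d_{h_{t-1}(v)}|$. The total is thus at most $D+2\sum_{t<k}Z_t$. Conditioning on success at most doubles its expectation, so $\gamma=2^{k+5}$ suffices. □

## 5. A SCALING ALGORITHM FOR TV

**Theorem 5.1.** *Suppose a known integer $U\le N^{O(1)}$ bounds $|A|$, the magnitudes of the data of a TV problem, and the coordinates of some minimizer $y^*$. Then an integer minimizer is found, with high probability, in expected time $O(|A|\log N+N^{1+\epsilon})$.*

We assume $N$ is large and set

$$R=\lceil N^{\epsilon/16}\rceil,\qquad K=R^6,\qquad M=|A|+NR^{15},\qquad \eta=\frac1{1600\gamma}.$$

It suffices to achieve expected time $O(M\log N)$.

For each $v\ne0$, add the two terms $|y_v-y_0\pm2U|$ to $F$. Their sum is smallest exactly when $|y_v-y_0|\le2U$. So $y^*$ remains optimal and no new minimizer appears. The graph is now connected, and with $F^*=F(y^*)$ we have

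$$|y_v-y_0|\le2U+F(y)-F^*\quad\text{for all }y\text{ and }v.\tag{1}$$

### 5.1. The Phases

The algorithm keeps a vector $y$, a scale $\mu$, and a set $I\subseteq A$ of *implicit* edges. Each $e\in I$ has a *radius* $r_e$. The edge is *strong* if $w_er_e>K\mu$ and *weak* otherwise. We maintain

$$r_e\ge\max\{|\delta_e(y)|,\,2\mu/w_e\},\qquad r_e=|\delta_e(y)|\ \text{ if $e$ is strong}.\tag{2}$$

Orient each strong edge so that $\delta_e(y)=r_e$. Put $\xi_e(u)=\delta_e(u)/r_e$ and $\bar w_e=w_e-\mu/r_e\ge w_e/2$. Then

$$w_e|\delta_e(u)|=\bar w_e|\delta_e(u)|+\mu|\xi_e(u)|.\tag{3}$$

The analysis tracks

$$G=\frac{F(y)-F^*}{\mu},\qquad Q=\sum_{e\in I}|\xi_e(y^*)|,\qquad \Psi=G+\frac Q{20}.$$

Initially $y=0$, $\mu=U^2$, $I=A$, and $r_e=2\mu/w_e$. Thus (2) holds and $\Psi=O(M)$. We repeat the following procedure until $\mu\le1/(MR)$, which takes $O(\log N)$ phases. Within a phase, $G$, $Q$, and $\Psi$ denote the values at its start.

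**Procedure Phase**

*Step 1.* For $e\in I$, let $\rho_e$ be the power of 2 with $4\rho_e\le r_e<8\rho_e$. Apply Lemma 4.1 separately to the edges with each value of $\rho_e$. While some node meets a bundle in between 1 and $K-1$ edges, remove those edges from $I$. Then divide the edges of each bundle at each node into *ports* of between $K$ and $2K-1$ edges. Every implicit edge lies in two ports, one at each end.

*Step 2.* Use Theorem 2.1 on the weak edges to obtain a sparse sum of absolute differences $\mathrm{Sp}$ satisfying, for all $u$,

$$\sum_{\rm weak}\bar w_e|\delta_e(u)|\le\mathrm{Sp}(u)\le\Big(1+\frac1{10K}\Big)\sum_{\rm weak}\bar w_e|\delta_e(u)|.\tag{4}$$

Independently make each strong edge a *guard* with probability $1/R^2$. The other strong edges are *silent*.

*Step 3.* Run the descent of §5.2. It returns a vector $u$ and changes the status of some strong edges to *alarmed*.

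*Step 4.* Remove the alarmed edges from $I$, and set

$$y'=0.9y+0.1u,\qquad \mu'=0.95\mu,\qquad r'_e=\max\{|\delta_e(y')|,\ r_e/2,\ 2\mu'/w_e\}.$$

In Step 2 we take $\zeta=1/(100K)$, round weights upward to a fine inverse-polynomial grid before and after sparsification, and scale by $1/(1-\zeta)$.

The *model* $\widetilde F(u)$ contains the linear term of $F$, the terms of $A_0$ and $A\setminus I$, and $\mathrm{Sp}(u)$. For each strong edge it also contains $\bar w_e$ times

$$|\delta_e(u)|\ \text{ (guard)},\qquad \delta_e(u)\ \text{ (silent)},\qquad |\delta_e(u)+9r_e|-9r_e\ \text{ (alarmed)}.$$

**Lemma 5.2.** *Assume (4). For every $u$,*

$$\widetilde F(u)\le F(u)-0.9\mu\sum_{e\in I}|\xi_e(u)|.\tag{5}$$

*If $\xi_e(u)\ge-9$ for all silent edges, then $y'=0.9y+0.1u$ satisfies*

$$F(y')\le0.9F(y)+0.1\Big(\widetilde F(u)+\mu\sum_{e\in I}|\xi_e(u)|\Big).\tag{6}$$

**Proof.** All three forms of a strong edge are at most $|\delta_e(u)|$. A weak edge has $\bar w_e|\delta_e(u)|\le K\mu|\xi_e(u)|$. So (5) follows from (3) and (4).

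For a strong edge,

$$|\delta_e(y')|=0.9|\delta_e(y)|+0.1\big(|\delta_e(u)+9r_e|-9r_e\big).$$

Under the hypothesis, the expression in parentheses is at most the form used in the model. For all remaining terms, (6) follows from convexity, (3), and the first inequality of (4). □

### 5.2. The Descent

Add a new node, a *hub*, for each nonempty bundle, and extend $u$ to the hubs. For a port $i$ with node $v$, hub $z$, and scale $\rho$, define

$$p_i(u)=(u_v-y_v-u_z)/\rho.$$

If $e$ has tail port $i$ and head port $j$, then $\xi_e(u)=\xi_e(y)+(\rho_e/r_e)(p_j(u)-p_i(u))$.

Each port has an integer *anchor* $a_i$ that approximates $p_i$. The anchors give the estimate

$$\hat\xi_e=\xi_e(y)+(\rho_e/r_e)(a_j-a_i).$$

Initially $u=y$ on the original nodes, and all hubs and anchors are 0.

Let $H$ be the even convex function with $H(0)=0$ and $H'(s)=\min\{1,\eta\max(0,s-50)\}$ for $s\ge0$. It vanishes on $[-50,50]$ and satisfies $|s|-O(1)\le H(s)\le|s|$. Define the tangents

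$$T_e(u)=H(\hat\xi_e)+H'(\hat\xi_e)\big(\xi_e(u)-\hat\xi_e\big)$$

and the objective

$$\Phi(u)=\frac{\widetilde F(u)}\mu+\sum_{e\in I}T_e(u)+2\eta K\sum_i\Big[(p_i(u)-a_i)^2+5|p_i(u)|\Big].$$

The sum of the tangents is a constant plus $\sum_i\ell_ip_i(u)$, where $\ell_i=\sum_{e\in i}\pm H'(\hat\xi_e)\rho_e/r_e$. The sign is positive at the head of $e$.

Every nonlinear term of $\Phi/R$ is a function of one *argument* $s$, a difference of two coordinates plus a constant. We give each such term a *weight* $\omega$, and we smooth the absolute values.

- An absolute term $\kappa|s|$ is replaced by $\kappa|s|-\ln(1+\kappa|s|)$. Its weight is $\omega=1/(|s|+1/\kappa)$. Its derivative is $\operatorname{sgn}(s)(\kappa-\omega)$, and its second derivative is $\omega^2$.
- The quadratic term of a port has weight $\omega=2\eta K/(R\rho)$. Since $\omega\rho\ge2$, its second derivative $2\omega/\rho$ is at most $\omega^2$.

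Call the smoothed function $\mathcal E$.

We use Theorem 2.2 with $\Delta=1/(40\alpha)$ and one edge for each nonlinear term. To *refresh* a term is to reinsert its edge with the current weight and to enter its current derivative in $g$. Linear terms enter $g$ exactly, except that we store copies of the $\ell_i$ that may be wrong by $2\eta K\Delta$. At the start all terms are fresh.

**Procedure Descent**

*Step 1.* If $\sigma/\tau>-10\Delta$, return $u$. Otherwise toggle by $\Delta/\tau$.

*Step 2.* For each reported quadratic term with $|p_i-a_i|\ge1$, move $a_i$ one unit toward $p_i$. After each move, scan the edges of port $i$ and update their estimates and the affected coefficients $\ell$. Alarm each scanned strong edge that is not yet alarmed and has $\hat\xi_e\le-2$.

*Step 3.* Refresh the reported terms and enter the changes caused by alarms. Correct each stored $\ell_i$ whose error exceeds $2\eta K\Delta$. Go to Step 1.

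A toggle moves the argument of a term with stored weight $\bar\omega$ by at most $\Delta/\bar\omega$. Hence the argument always stays within $2\Delta/\bar\omega$ of its value at the last refresh. In particular, at the current $u$,

$$|p_i-a_i|\le2,\qquad|\xi_e(u)-\hat\xi_e|\le1,\qquad H(\xi_e(u))-\eta/2\le T_e(u)\le H(\xi_e(u)).\tag{7}$$

An anchor move changes an estimate by at most $1/4$. So an edge has $-4\le\xi_e(u)\le-1$ at the moment it is alarmed, and (6) applies throughout the descent.

A strong edge that is never alarmed ends with $\xi_e(u)\ge-3$, and hence $|\delta_e(y')|>r_e/2$. A weak edge has $w_er_e/2\le K\mu'$. In both cases the edge can be strong in the next phase only if $r'_e=|\delta_e(y')|$. Thus (2) is preserved.

**Lemma 5.3.** *A toggle lowers $R\mathcal E$ by at least $R\Delta^2$, and an anchor move lowers it by at least $\eta K$. If the descent stops at $u$ with $B$ absolute terms, then every $u^*$ satisfies*

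$$\frac{\widetilde F(u)}\mu+\sum_eT_e(u)\le\frac{\widetilde F(u^*)}\mu+\sum_eT_e(u^*)+20\eta K\sum_i|p_i(u^*)|+2RB.\tag{8}$$

**Proof.** Since $1/\omega$ is 1-Lipschitz in $s$, we always have $\bar\omega/2\le\omega\le2\bar\omega$. The derivative of a term therefore differs from its stored value by at most $(2\bar\omega)^2\cdot2\Delta/\bar\omega=8\Delta\bar\omega$. The error in $\ell_i$ adds at most $\Delta\bar\omega$ on the quadratic edge of port $i$. So for every node set $S'$, even during a toggle,

$$|\nabla\mathcal E(S')-g(S')|\le9\Delta\,\bar\omega(\partial S').\tag{9}$$

A toggle thus changes $\mathcal E$ by at most $(\Delta/\tau)(\sigma+9\Delta\tau)\le-\Delta^2$.

An anchor move lowers one quadratic term of $\Phi$ by at least $2\eta K$. By (7), it raises each of fewer than $2K$ tangents by at most $\eta/2$. The net decrease is at least $\eta K$.

At termination, $g(S')\ge-\bar\omega(\partial S')/4$ for all $S'$. By (9), $\nabla\mathcal E(S')\ge-\omega(\partial S')$. Integrate over the level sets of $u^*-u$, and write $s^*$ for arguments at $u^*$. This gives

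$$\nabla\mathcal E(u)\cdot(u^*-u)+\sum\omega|s^*-s|\ge0.$$

A linear term contributes its change in value. An absolute term contributes at most

$$(\kappa-\omega)(|s^*|-|s|)+\omega(|s^*|+|s|)\le\kappa|s^*|-\kappa|s|+2.$$

By (7), the quadratic term of port $i$ contributes at most $(10\eta K/R)(|p_i(u^*)|+|p_i(u)|)$. Its second summand cancels against the absolute term of the same port. Multiplying by $R$ gives (8). □

### 5.3. The Cost and Progress of a Phase

Once the ports are fixed, the sequence of anchor moves determines which edges are alarmed. Call a phase *good* if all earlier phases were good and the following hold:

1. $G\le MR$.
2. Inequality (4) holds, and $\mathrm{Sp}$ has at most $M/R^2$ terms.
3. There are at most $2M/R^2$ guards.
4. Every sequence of at most $(M\log N)/R^5$ anchor moves that alarms at least $M/R^2$ edges alarms at least $M/(2R^4)$ guards.

The expected size of $\mathrm{Sp}$ is $O(NR^{12}\log N)$, so condition 2 fails with probability $O((\log N)/R)$. Condition 3 fails with exponentially small probability.

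The guards are drawn after the ports are fixed. By Chernoff's bound, any fixed sequence violates condition 4 with probability at most $\exp(-M/(8R^4))$. There are only $\exp(O(M\log^2N/R^5))$ sequences. So conditions 2–4 hold with probability $1-O((\log N)/R)$.

**Lemma 5.4.** *A good phase alarms fewer than $M/R^2$ edges, and its descent takes $O(M+G)$ time. The weights and gradients satisfy the bounds of Theorem 2.2, with exponents independent of the phase.*

**Proof.** Apply (1) and condition 1 to this phase and the earlier ones. All differences of $y$ are polynomially bounded, and all radii and coefficients $\kappa$ lie between $N^{-O(1)}$ and $N^{O(1)}$.

There are therefore $O(\log N)$ values of $\rho$. Step 1 of a phase removes $O(KNR^2\log^2N)\le M/R^2$ edges from $I$.

Follow the descent up to and including the first anchor move, if any, that brings the number of alarms to at least $M/R^2$. By induction on phases, there are $O(M\log N/R^2)$ nonlinear terms during this period.

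Alarming a silent edge leaves $\Phi$ unchanged and adds a nonpositive logarithmic term to $\mathcal E$. Alarming a guard lowers $\Phi$ by $2\bar w_e|\delta_e(u)|/\mu\ge w_er_e/\mu>K$. Removing its old logarithmic term raises $R\mathcal E$ by only $O(R\log N)$. So no alarm raises $R\mathcal E$, and alarming a guard lowers it by at least $K/2$.

Initially all tangents and port terms vanish, so $R\mathcal E\le F(y)/\mu$ by (5). Let $\mathcal D\ge0$ be the decrease of $R\mathcal E$ so far, and put $y'=0.9y+0.1u$ for the current $u$. By (7), $T_e(u)\ge|\xi_e(u)|-O(1)$. Together with (6), this gives

$$\mathcal D+10\,\frac{F(y')-F^*}\mu+10\eta K\sum_i|p_i|\le10G+O(M)+R\sum\ln(1+\kappa|s|).\tag{10}$$

Let $\Omega$ be the largest $|s|$ among the absolute terms. By (1), $\Omega$ is at most $N^{O(1)}$ times one plus the left side of (10). Hence $\Omega\le N^{O(1)}(1+\ln(1+\Omega))$, and so $\Omega\le N^{O(1)}$. This bounds the weights and gradients. It also makes the last term of (10) $O(M\log^2N/R)$, so

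$$\mathcal D=O(M+G)=O(MR).$$

Consequently there are $O(M/R^5)$ anchor moves and $O(M/R^5)$ alarmed guards. By condition 4, the number of alarms never reaches $M/R^2$. The bounds thus hold for the whole descent.

There are $O((M+G)/K)$ anchor moves, and each scans fewer than $2K$ edges. Scanning therefore costs $O(M+G)$. A move changes the $\ell_i$ by at most $\eta K$ in total, so stored coefficients are corrected $O((M+G)/(K\Delta))$ times. There are $O((M+G)/(R\Delta^2))$ toggles. Including initialization, reports, and alarms, the data structure takes time $(M+G)N^{o(1)}/R=O(M+G)$. □

**Lemma 5.5.** *Condition on the state at the start of a phase, and let $\Psi'$ be the value of $\Psi$ after it. Then*

$$\mathbb E[\Psi'\mathbf 1_{\rm good}]\le0.95\Psi+O(M).$$

**Proof.** Let $d=y^*-y$, which is fixed before the bundles are drawn. Define $u^*=y^*$ on the original nodes, and give each hub the value of $d$ at the center of its bundle. Put $Z=K\sum_i|p_i(u^*)|$. Every port has at least $K$ edges, so Lemma 4.1(b) and (2) give

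$$\mathbb EZ\le\gamma\sum_e|\delta_e(d)|/\rho_e\le8\gamma(Q+M).$$

Suppose the phase is good. Let $Q_0$ be the sum of $|\xi_e(y^*)|$ over the implicit edges that finish the descent with $|\hat\xi_e|\le50$. Their tangents vanish identically. Every other tangent satisfies $T_e(u^*)\le|\xi_e(y^*)|$. Hence (5), (7), and (8) give

$$\frac{\widetilde F(u)-F^*}\mu+\sum_e|\xi_e(u)|\le\frac Q{10}-Q_0+20\eta Z+O(M).\tag{11}$$

If $|\hat\xi_e|>50$, then $|\xi_e(y')|\ge4.9-0.9=4$, so $r'_e\ge4r_e$. In all cases $r'_e\ge r_e/2$. Therefore $Q'\le2Q_0+Q/4$. When we combine this with (6) and (11), the terms in $Q_0$ cancel:

$$\frac{F(y')-F^*}\mu+\frac{Q'}{20}\le0.9G+\frac Q{100}+\frac Q{80}+2\eta Z+O(M).$$

The right side is nonnegative. Since $2\eta\,\mathbb EZ\le(Q+M)/100$, its expectation is at most $0.9\Psi+O(M)$. Passing from $\mu$ to $\mu'$ multiplies the left side by at most $1/0.95$, and $0.9/0.95<0.95$. □

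**Proof of Theorem 5.1.** By Lemma 5.5 and induction, $\mathbb E[\Psi'\mathbf 1_{\rm good}]=O(M)$ after every phase. Markov's inequality bounds by $O(1/R)$ the probability that a phase is good but the next one violates condition 1. So all phases are good with probability $1-O(\log^2N/R)$.

Outside the descent, a phase takes expected time $O(M)$, apart from finding the $\rho_e$. We find each $\rho_e$ by doubling from half its previous value, at a total cost of $O(\log N)$ per edge. By Lemma 5.4, the expected time spent in good phases is $O(M\log N)$.

Round the final $y$ as in Lemma 2.3(a). At integer points $F$ is integral, and by that lemma so is $F^*$. The probability that all phases are good but the result is not optimal is therefore $O(M\mu)=O(1/R)$.

Restart a run if it exceeds a sufficiently large multiple of $M\log N$ steps or leaves the polynomial ranges of Lemma 5.4. A run then finishes with probability at least $1/2$. The first run to finish is wrong with probability $O(\log^2N/R)=N^{-\Omega(1)}$. Taking the best of a constant number of independent finished runs gives any prescribed inverse-polynomial error. □

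**Corollary 5.6.** *A minimum $s,t$-cut in a directed graph with $n$ nodes, $m\le n^2$ arcs, and polynomially bounded integer capacities $w$ is found, with high probability, in expected time $O(m\log n+n^{1+\epsilon})$.*

**Proof.** Minimize $\sum_{(v,v')}w_{vv'}(y_v-y_{v'}+|y_v-y_{v'}|)$ over binary $y$ with $y_t=0$ and $y_s=1$. Apply Lemma 2.3(b) and Theorem 5.1. □

## 6. USING THE SCALING ALGORITHM FOR IST

**Theorem 6.1.** *Convex IST with bounded integer slopes is solved, with high probability, in expected time $O(m\log^2n+n^{1+\epsilon}\log C)$.*

**Proof.** We use one threshold per block. Say that edge $e$ has $\theta_e(\lambda)-\theta_e(\lambda-1)$ *jumps* at $\lambda$. The jumps of a block $[l,h]$ are those of its edges at positions $l<\lambda<h$. Initially there are $n^{O(1)}$ jumps.

Suppose a block with $l<h$ has no jumps. Its threshold problems then coincide, so each of its nodes has value $l$ or $h$. The threshold $l$ decides which.

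In a block with $J>0$ jumps, choose one uniformly and use its position as the threshold. Each edge's jumps are counted with $O(1)$ evaluations, and the chosen jump is located by binary search in $O(\log C)$ time. If its rank by position is $r$, the new blocks have at most $r-1$ and $J-r$ jumps. Thus the sum of $J^2$ over all blocks falls in expectation to at most $2/3$ of its value. The expected number of rounds is $O(\log n)$.

Apply Lemma 3.2, and Theorem 5.1 with $\epsilon/2$. A round takes expected time $O(m\log n+\nu^{1+\epsilon/2}+\nu\log C)$. Summing the times and error probabilities over the rounds proves the theorem. □

### 6.1. The Weighted Absolute Deviation Problem

In this subsection and the next, the weights $c_e$ and the variables $x_e$ may be arbitrary reals.

**Theorem 6.2.** *Let $f_e(t)=w_e|t|$, with integers $0\le w_e\le n^{O(1)}$. Then IST is solved, with high probability, in expected time $O(m\log n+n^{1+\epsilon})$.*

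**Proof.** The cost is now a constant plus the integral of $\Gamma_\lambda(\{v:y_v>\lambda\})$ over the range of the weights. Here $\theta_i(\lambda)=-w_i$ for $i\in T$ and $\lambda<c_i$, $\theta_j(\lambda)=w_j$ for $j\notin T$ and $\lambda\ge c_j$, and all other values are 0.

These functions depend only on the position of $\lambda$ among the weights. We may therefore sort the distinct weights, replace them by their ranks, solve, and map the ranks back. This leaves $C\le m$.

Use up to $q=\lceil n^{\epsilon/4}\rceil$ evenly spaced thresholds in each block. A constant number of rounds then suffices. Each edge $j$ has at most one nonzero $b_{jk}$, found by binary search. By Lemma 3.2, and Theorem 5.1 with $\epsilon/4$, a round takes expected time

$$O\big(m\log n+(qn\log n)^{1+\epsilon/4}\big)=O(m\log n+n^{1+\epsilon}).\qquad\square$$

### 6.2. The Absolute Deviation Problem

When every $w_e=1$, most edges can be discarded first. The rule and its analysis adapt the online load balancing of Azar et al. (1995).

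Let $L=\lceil\log_2n\rceil+1$, and give each tree edge load 0. Consider the edges $j\notin T$ in order of weight, breaking ties by index. If every edge of $P_j$ has load $L$, *reject* $j$. Otherwise *accept* $j$ and add 1 to a smallest load on $P_j$. At most $(n-1)L$ edges are accepted.

**Lemma 6.3.** *Any optimal solution $x$ for $T$ and the accepted edges becomes optimal for the whole graph on setting $x_j=c_j$ for every rejected $j$.*

**Proof.** The smaller problem is a relaxation, so only feasibility needs proof. Fix a rejected $j$ and let $S=\{i\in T:x_i>c_j\}$.

For $X\subseteq S$, at most $|X|$ accepted edges $k$ satisfy both $c_k\le c_j$ and $\emptyset\ne P_k\cap S\subseteq X$. Otherwise, lowering these edges and $X$ by the same small amount would preserve feasibility and reduce the cost.

Let $X_t$ be the set of edges of $S$ with load at least $t$ when $j$ is rejected. If an accepted $k$ raised a load in $S$ from a value of at least $t$, then $P_k\cap S\subseteq X_t$. Hence $\sum_{s>t}|X_s|\le|X_t|$ for every $t\ge0$.

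If $X_L$ were nonempty, these inequalities would force $|X_0|\ge2^{L-1}\ge n$, which is impossible. All edges of $P_j$ have load $L$, so $P_j$ avoids $S$. □

**Theorem 6.4.** *For $f_e(t)=|t|$, IST is solved without error in expected time $O(m+n\log^{O(1)}n)$.*

**Proof.** We find the accepted edges without sorting. For each piece, build a heap of the edges $j$ that use it. This takes $O(m+n\log n)$ time in all.

Call a piece *live* while one of its edges has load below $L$. A piece ceases to be live when all its parts do, and these changes propagate in $O(n\log n)$ total time. Keep the minima of the heaps of live pieces in one further heap. Its smallest entry, ignoring edges already accepted, is the next edge to accept.

Each accepted edge is extracted at most twice. Dynamic trees (Sleator and Tarjan 1983) find and raise a smallest load in $O(\log n)$ time. The selection thus takes $O(m+n\log^2n)$ time.

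The remaining instance has $O(n\log n)$ edges. Replace its weights by ranks and bisect the blocks for $O(\log n)$ rounds. After a node is added for each accepted edge, a round is a closure problem of size $O(n\log n)$, and hence a minimum cut problem (Picard 1976). Wice (2026) solves such problems, for polynomially bounded integer capacities, without error in expected time $n\log^{O(1)}n$. □

## 7. COMPLEXITY ISSUES

Any improvement of Theorem 6.2 would also improve Corollary 5.6. Given a directed network, discard the arcs into $s$, out of $t$, and from $s$ to $t$. Let $T$ be the star centered at $s$.

- The tree edge to $v\ne t$ has weight 1 and slope equal to the total capacity entering $v$.
- The tree edge to $t$ has weight 0 and slope 1.
- Each arc not leaving $s$ becomes an out-of-tree edge of weight 0, with its capacity as slope. Opposite arcs are merged by adding their slopes.

If $S$ is the set of leaves whose edges keep weight 1, the cost is a constant plus the capacity of the cut with source side $S\cup\{s\}$.

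Theorems 6.1 and 6.2 improve on the benchmark of §1.1 when $m\ge n^{1+\Omega(1)}$. We claim no improvement from them for $m=n^{1+o(1)}$. They also require bounded integer slopes and randomization, whereas the algorithm of Hochbaum (2003) is deterministic and accepts real slopes. Our constants grow at least exponentially with $1/\epsilon$, and we have not analyzed bit complexity. We leave open whether general convex penalties can be handled with the single logarithm of Theorem 6.2.

## REFERENCES

Ahuja, R. K., J. B. Orlin. 2000. A faster algorithm for the inverse spanning tree problem. *J. Algorithms* **34** 177–193.

Alon, N., B. Schieber. 1987. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University.

Azar, Y., J. Naor, R. Rom. 1995. The competitiveness of on-line assignments. *J. Algorithms* **18** 221–237.

Baswana, S., S. Sen. 2007. A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs. *Random Structures Algorithms* **30** 532–563.

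Chazelle, B. 1987. Computing on a free tree via complexity-preserving mappings. *Algorithmica* **2** 337–361.

Chen, L., R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. 2022. Maximum flow and minimum-cost flow in almost-linear time. *Proc. FOCS*. arXiv:2203.00671.

Clarkson, K. L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* **42** 488–499.

Fung, W. S., R. Hariharan, N. J. A. Harvey, D. Panigrahi. 2019. A general framework for graph sparsification. *SIAM J. Comput.* **48** 1196–1223.

Harel, D., R. E. Tarjan. 1984. Fast algorithms for finding nearest common ancestors. *SIAM J. Comput.* **13** 338–355.

Hochbaum, D. S. 2003. Efficient algorithms for the inverse spanning-tree problem. *Oper. Res.* **51** 785–797.

Hochbaum, D. S., M. Queyranne. 2003. Minimizing a convex cost closure set. *SIAM J. Discrete Math.* **16** 192–207.

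Li, J. 2026. Balancing weights, directed sparsification, and augmenting paths. arXiv:2604.14633.

Li, J., A. Wice. 2026. Maximum flow without the outer IPM. arXiv:2608.17384.

Picard, J. C. 1976. Maximal closure of a graph and applications to combinatorial problems. *Management Sci.* **22** 1268–1272.

Sleator, D. D., R. E. Tarjan. 1983. A data structure for dynamic trees. *J. Comput. System Sci.* **26** 362–391.

Sokkalingam, P. T., R. K. Ahuja, J. B. Orlin. 1999. Solving inverse spanning tree problems through network flow techniques. *Oper. Res.* **47** 291–298.

van den Brand, J., Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang. 2021. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *Proc. STOC*.

van den Brand, J., L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg, S. Sachdeva. 2024. Almost-linear time algorithms for decremental graphs: Min-cost flow from duality. *Proc. FOCS* 2010–2032. arXiv:2407.10830.

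Wice, A. 2026. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496.
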